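\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,enumerate,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\mD{{\mathbb D}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\mU{{\mathbb U}}
\def\mW{{\mathbb W}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\geq{\geqslant}
\def\leq{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[A sharp tail condition for the homogenized filter]{A Sharp Tail Condition for the Homogenized Filter of Slow-Fast Systems with L\'evy Noises}
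\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a slow-fast jump diffusion observed in independent white noise, through a sensor of at most linear growth in the fast variable. The fast component is dissipative and mixing. Its large jumps come from a measure $\nu$ with finite first moment, thinned at a rate depending on the slow state. The slow drift and the other noise coefficients are bounded, and the averaged equation is well posed. First, we prove that the homogenized filter is asymptotically optimal if $\nu(|v|>r)=o(r^{-2}\log r)$. Second, we prove that this condition is necessary when the fast drift and the sensor are bounded perturbations of an observable linear pair, and the rate of very large jumps has a limit that depends nondegenerately on the slow state. Third, for such systems with regularly varying $\nu$, we describe the optimal filter when the condition fails. At the critical tail its limit uses an additional point process observation, although the data are continuous. For heavier tails, including $\alpha$-stable tails with $1<\alpha<2$, it recovers the limiting jump rate exactly, and hence the slow state if the rate determines it. An example exhibits all three behaviours.
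\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$, and let $(\Omega,\mathscr F,\{\mathscr F_t\},\mP)$ carry the following independent noises. The processes $V,W,B$ are Brownian motions of dimensions $n,m,d$. The Poisson random measures $N_1,N_2^\e$ have marks in a space $\mU$ and intensities $\dif t\,\nu_1(\dif u)$ and $\e^{-1}\dif t\,\nu_2(\dif u)$, and $\tilde N_1,\tilde N_2^\e$ are their compensated versions. A third Poisson random measure $N^\e$ has marks in $\mR^m\times[0,1]$ and intensity $\e^{-1}\dif t\,\nu(\dif v)\dif w$, where $\nu$ is finite. Our signal is the slow-fast system on $\mR^n\times\mR^m$
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t,Z^\e_t)\dif V_t+\int_{\mU}f_1(X^\e_{t-},Z^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\frac1\e b_2(X^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t+\int_{\mU}f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u)\\
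&\quad+\int v\,1_{\{w\leq\kappa(X^\e_{t-},v)\}}N^\e(\dif t,\dif v,\dif w),
\end{aligned}\right.
\end{equation}
started at a point $(x_0,z_0)$. The last term gives the large jumps of the fast component. They occur at rate $\e^{-1}\kappa(X^\e_t,v)\nu(\dif v)$. The observation is
\begin{equation}\label{obs}
Y^\e_t=\int_0^th(X^\e_s,Z^\e_s)\dif s+B_t .
\end{equation}

The optimal filter $\pi^\e_T$ is the conditional law of $X^\e_T$ given $\{Y^\e_s,s\leq T\}$. As $\e\to0$, the slow component converges in law to an averaged process $X^0$. The homogenized filter is the filter of the averaged model, run on the actual data $Y^\e$. It is computed on $\mR^n$ instead of $\mR^{n+m}$. The basic question of the subject is whether it loses anything in the limit.

Under a variety of hypotheses it does not. Kushner \cite{kus} treated jump diffusions by weak convergence. Kleptsina-Liptser-Serebrovski \cite{kls} used convergence in total variation. Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy} obtained the rate $\sqrt\e$ for diffusions with a bounded sensor, and pointed out that their hypotheses exclude linear models. Papanicolaou-Spiliopoulos \cite{ps} allowed unbounded sensors for fast diffusions, assuming uniform moment bounds on the likelihood ratio. Correlated noises are studied in \cite{bnp,q2}.

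Our starting point is the paper of Qiao \cite{q1}. It treats L\'evy noises in both the signal and the observation, motivated in part by the $\alpha$-stable forcing found in climate records \cite{dit}. There the sensor is bounded and the jumps of the signal are square integrable. Zhang et al.\ \cite{zcz} allow $\alpha$-stable fast noise, with a bounded sensor of the slow variable only.

These works do not cover a heavy-tailed fast component seen by a linear sensor. We show that in this case the homogenized filter can fail, even though both the signal and the observation converge in law to the averaged model. Write $\bar\nu(r)=\nu(|v|>r)$. The dividing line is the condition
\begin{equation}\tag{T}\label{T}
\lim_{r\to\infty}\frac{r^2\,\bar\nu(r)}{\log r}=0 .
\end{equation}
Throughout, we assume Lipschitz coefficients, bounded slow drift and noise coefficients, a dissipative and mixing fast equation, $\int|v|\nu(\dif v)<\infty$, a continuous sensor with $|h(x,z)|\leq C(1+|z|)$, and uniqueness for the averaged equation (Assumptions \ref{A1} and \ref{A2}). Our results are as follows.
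\begin{enumerate}[(a)]
\item If \eqref{T} holds, the difference of the two filters tends to zero in mean square, and the law of the observation converges in total variation (Theorem \ref{suff}). Condition \eqref{T} allows infinite variance.
\item Suppose also that $b_2$ and $h$ are bounded perturbations of an observable linear pair, and that $\kappa(x,rv)$ has a positive continuous limit $\lambda(x,v)$ as $r\to\infty$ (Assumptions \ref{A3} and \ref{A4}). If no $\lambda(X^0_T,v)$ is a.s.\ constant, then \eqref{T} is necessary as well (Theorem \ref{nec}). No regularity of $\bar\nu$ is required.
\item Under Assumptions \ref{A1}--\ref{A4}, let $\nu$ be regularly varying with $\bar\nu(r)\sim c\,r^{-2}\log r$. Then $\pi_T^\e$ converges in law to the filter of $X^0$ given the averaged observation \emph{and an additional point process} of explicit intensity. An explicit filter on $\mR^n$, computed from $Y^\e$, is asymptotically optimal (Theorem \ref{crit}).
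\item Under Assumptions \ref{A1}--\ref{A4}, let $\nu$ be regularly varying with $r^2\bar\nu(r)/\log r\to\infty$. Then the optimal filter recovers $\lambda(X^\e_T,v)$ exactly for every direction $v$ in the support of the tail of $\nu$. If these values determine the state, its error tends to zero. We also identify the whole limit when the slow equation is autonomous, the tail has full support and $\kappa=\lambda$ for large jumps (Theorem \ref{super}).
\end{enumerate}
By (c), observations with state-dependent jump intensity, as considered in \cite{q1}, arise as limits of continuous ones. We also let $f_1$ depend on the fast variable, a case proposed at the end of \cite{q1}.

The threshold has a simple explanation. A jump of size $r$ adds to the drift of $Y^\e$ a pulse with integral of order $\e r$ and energy of order $\e r^2$. Weak convergence sees only the integral. The optimal filter can find the pulse among its $1/\e$ possible positions once the energy exceeds $2\log(1/\e)$. Condition \eqref{T} says that the expected number of such pulses tends to zero.

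This detection boundary is classical in statistics \cite{bb,ing,dj,adh}; see \cite{cw,lf} for random and heavy-tailed amplitudes. We take from that literature the scan statistic and the truncated second moment method \cite{is}. The passage from likelihoods to conditional expectations is in the spirit of \cite{gog,kls}. It is also known, for non-Gaussian observation noise, that the filter of a weak limit can be suboptimal \cite{lz}. In our problem the pulses are generated by a fully coupled system, and the total energy of the drift can diverge. We must also show that the undetected pulses carry no information beyond their average, even after the detected ones are revealed. Proposition \ref{key} does this.

Section \ref{pre} fixes notation. Section \ref{ave} proves an averaging principle that is stable under insertion and deletion of jumps. Section \ref{fil} defines the filters, and Section \ref{main} proves the four results. Section \ref{exa} gives an example and Section \ref{con} concludes. The letter $C$ stands for constants that do not depend on $\e$ and may vary between lines.

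\section{Preliminary}\label{pre}

$(i)$ We always take $\e$ small and set
$$
L=\log(1/\e),\qquad r_\e=\sqrt{2L/\e},\qquad \Delta=\e L^2 .
$$
Limits are as $\e\to0$, possibly along a sequence. The abbreviation \emph{whp} means with probability tending to one. We write $\|\cdot\|_p$ for the norm of $L^p([0,T])$, $\<\cdot,\cdot\>$ for the inner product of $L^2([0,T])$, and $\int g$ for the path $t\mapsto\int_0^tg_s\dif s$. Let $\mD=D([0,T],\mR^n)$, and let $\mS$ be the unit sphere of $\mR^m$.

$(ii)$ Let $\mW$ be Wiener measure on $C([0,T],\mR^d)$. For $f\in L^2$ let $f_j$ be its average over the dyadic intervals of level $j$, and put
$$
\cI(f,y)=\lim_{j\to\infty}\int_0^Tf_j\cdot\dif y,\qquad \Lambda(f,y)=\exp\{\cI(f,y)-\tfrac12\|f\|_2^2\}.
$$
We set $\Lambda=0$ where the limit does not exist. By martingale convergence, $\cI(f,\cdot)$ is a version of the Wiener integral. The law of $B+\int f$ is $\Lambda(f,\cdot)\mW$, and for $f,g\in L^2$ and all $y$
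\begin{equation}\label{cm}
\Lambda(f,y+\textstyle\int g)=\Lambda(f,y)e^{\<f,g\>},\qquad \displaystyle\int\Lambda(f,\cdot)\Lambda(g,\cdot)\dif\mW=e^{\<f,g\>}.
\end{equation}

$(iii)$ Let $\eta$ be a Poisson process with finite diffuse intensity $\mathsf m$, and put $\mathrm{Exp}(\mathsf m)=\sum_{k\geq0}\mathsf m^{\otimes k}/k!$. For $f,F\geq0$, the exponential formula and the Mecke formula \cite[Chapters 3 and 4]{lp} read
\begin{equation}\label{poi}
\mE e^{\sum_{p\in\eta}f(p)}=e^{\int(e^f-1)\dif\mathsf m},\qquad
\mE\sum_{\omega\subset\eta}F(\omega,\eta\setminus\omega)=\int\mE F(\omega,\eta)\,\mathrm{Exp}(\mathsf m)(\dif\omega).
\end{equation}

\begin{lemma}\label{bayes}
Let $|\zeta|\leq1$ and let $O$ be a random element. Suppose that $\mP(O\in\cdot)$ and $\mE[\zeta;O\in\cdot]$ have densities $p$ and $u$ with respect to some measure. Then for all measurable $|q|\leq1$ and $p'\geq0$,
$$
\mE\big|\mE[\zeta|O]-q(O)\big|\leq\int|u-qp'|+\int|p-p'| .
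$$
\end{lemma}
\begin{proof}
The left side equals $\int|u-qp|$.
\end{proof}

\section{Convergence of the system (\ref{sys})}\label{ave}

\subsection{The slow-fast equation}

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}[(i)]
\item For $i=1,2$, the maps $b_i$, $\sigma_i$ and $(x,z)\mapsto f_i(x,z,\cdot)\in L^2(\nu_i)$ are Lipschitz.
\item The functions $b_1,\sigma_1,\sigma_2,f_2$ and $\int|f_i|^2\dif\nu_i$, $i=1,2$, are bounded.
\item $z\cdot b_2(x,z)\leq-a|z|^2+C$ for some $a>0$.
\item $\int(1+|v|)\nu(\dif v)<\infty$. The function $\kappa$ is Borel with values in $[0,1]$, and $x\mapsto\kappa(x,\cdot)\in L^1(\nu)$ is continuous.
\item $h$ is continuous and $|h(x,z)|\leq C(1+|z|)$.
\end{enumerate}
\end{assumption}

Solving between the finitely many points of $N^\e$ gives a unique strong solution of \eqref{sys}. Note that (iv) implies $r\bar\nu(r)\to0$.

We shall condition on large jumps, so we introduce \emph{modified systems}. Take a Borel set $D\subset\mR^m$ and a finite deterministic set $\omega$ of pairs $(\tau,\xi)\in(0,T]\times\mR^m$. Delete the points of $N^\e$ with $v\in D$, and add $\xi$ to the fast component at time $\tau$ for each $(\tau,\xi)\in\omega$. The remaining points $(\tau,v,w)$ of $N^\e$ are called \emph{atoms}. An atom is \emph{accepted} if $w\leq\kappa(X_{\tau-},v)$. A family $(D_\e,\omega_\e)$ is \emph{admissible} if
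\begin{equation}\label{adm}
\nu(D_\e)\to0,\qquad \#\omega_\e\leq\e^{-1}L^{-3},\qquad |\xi|\leq1/\e\ \text{ for all }(\tau,\xi)\in\omega_\e .
\end{equation}
The original system is the case $D=\omega=\emptyset$. In this section $(X,Z)$ is the solution for an admissible family, with $\e$ suppressed. Put $e_\e(s)=e^{-as/\e}1_{\{s\geq0\}}$.

\begin{lemma}\label{maj}
Under Assumption \ref{A1} there is a process $R\geq1$, with $\sup_{\e,s}\mE e^{qR_s}<\infty$ for every $q$, such that
\begin{equation}\label{major}
1+|Z_s|\leq R_s+\sum_{(\tau,\xi)}|\xi|\,e_\e(s-\tau).
\end{equation}
The sum runs over the accepted atoms and the points of $\omega$.
\end{lemma}
\begin{proof}
The function $(1+|z|^2)^{1/2}$ is $1$-Lipschitz with bounded Hessian. By the It\^o formula, $U=(1+|Z|^2)^{1/2}$ has drift at most $\e^{-1}(C-aU)$, and a large jump $\xi$ raises it by at most $|\xi|$. The martingale $M$ produced by $W$ and $\tilde N_2^\e$ has bounded jumps and $\dif\<M\>_s\leq C\e^{-1}\dif s$. Variation of constants gives \eqref{major} with $R_s=C+|\int_0^se_\e(s-u)\dif M_u|$. For fixed $s$, this integral is the terminal value of a martingale whose jumps and predictable bracket are bounded by $C$. Its exponential moments are therefore bounded.
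\end{proof}

Define the Poisson shot noises
$$
J^\gamma_s=\sum_{\text{atoms with }|v|\leq\gamma}|v|\,e_\e(s-\tau),\qquad J=J^\infty .
$$
After rescaling time, $J_s$ is stochastically dominated by a single random variable of mean $a^{-1}\int|v|\dif\nu$. Hence
\begin{equation}\label{ui}
\{R_s+J_s\}_{\e,s}\ \text{ is uniformly integrable.}
\end{equation}
The set $\cE=\bigcup_{(\tau,\xi)\in\omega}[\tau,\tau+2\Delta]$ has measure at most $2/L$. If $s\notin\cE$, then on $[s-\Delta,s]$ the points of $\omega$ contribute at most $\e^{-2}e^{-aL^2}=o(1)$ to \eqref{major}.

\subsection{The fast equation}

Let $Z^{x,z}$ solve the second equation of \eqref{sys} from $z$, with $\e=1$ and the slow variable frozen at $x$. For $\phi\in C_c^\infty(\mR^n)$ put
$$
\cL\phi(x,z)=b_1\cdot\nabla\phi+\tfrac12\mathrm{tr}(\sigma_1\sigma_1^\top\nabla^2\phi)+\int_\mU[\phi(x+f_1)-\phi(x)-f_1\cdot\nabla\phi(x)]\dif\nu_1 .
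$$
This function is bounded and continuous.

\begin{assumption}\label{A2}\leavevmode
\begin{enumerate}[(i)]
\item As $s\to\infty$, the law of $Z^{x,z}_s$ converges to a probability measure $\bar p(x,\cdot)$ in the bounded Lipschitz metric, uniformly for $(x,z)$ in compact sets. We write $\bar F(x)=\int F(x,z)\bar p(x,\dif z)$.
\item On every bounded time interval, the martingale problem for $\bar\cL\phi:=\overline{\cL\phi}$ started at $x_0$ has at most one c\`adl\`ag solution in law.
\end{enumerate}
\end{assumption}

Part (i) holds under a strict monotonicity condition like that of \cite{q1}. In that case two solutions with the same noise approach each other exponentially, and their first moments are bounded by \eqref{major}.

We need a continuity property. Fix $\ell>0$, let $(x_\e,z_\e)\to(x,z)$, and start a modified system with $\omega=\emptyset$ and $\nu(D)\to0$ at $(x_\e,z_\e)$. Then
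\begin{equation}\label{freeze}
(X_{\e\ell},Z_{\e\ell})\Rightarrow(x,Z^{x,z}_\ell).
\end{equation}
To see this, rescale time and drive both fast equations by the same noises. We have $\sup_{u\leq\ell}\mE|X_{\e u}-x|^2\to0$. The probability that their large jumps differ before time $\ell$ is at most
$$
\ell\nu(D)+\mE\int_0^\ell\|\kappa(X_{\e u},\cdot)-\kappa(x,\cdot)\|_{L^1(\nu)}\dif u\to0 .
$$
Until they differ, the large jumps cancel in the difference of the two solutions, and the Gronwall inequality applies.

The same argument shows that the law of $Z^{x,z}_\ell$ is continuous in $(x,z)$. Hence $\bar p(x,\cdot)$ is weakly continuous in $x$. Lemma \ref{maj} for the frozen equation shows that $|z|$ is uniformly integrable under the measures $\bar p(x,\cdot)$. So $\bar F$ is bounded and continuous whenever $F$ is continuous and $|F|\leq C(1+|z|)$.

\begin{lemma}\label{wa}
Let Assumptions \ref{A1} and \ref{A2}(i) hold, and let $F$ be continuous with $|F|\leq C(1+|z|)$. Let $g$ be a process such that
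\begin{equation}\label{gcond}
|g|\leq C(R+J),\qquad \sup_{s\notin\cE}\mE|g_s-F(X_s,Z_s)|\to0 .
\end{equation}
Then $\sup_k\mE|\<k,g-\bar F(X)\>|\to0$, where $k$ ranges over deterministic functions with $|k|\leq1$.
\end{lemma}
\begin{proof}
We may take $F$ scalar. Suppose first that $F$ is bounded and $g=F(X,Z)$. Put $\tilde F_s=F(X_s,Z_s)-\bar F(X_s)$. For fixed $\ell$, expanding the square gives
$$
\mE\<k,\tilde F\>^2\leq C\e\ell+\frac CL+C\int_{[\e\ell,T]\setminus\cE}\mE\big|\mE[\tilde F_s|\mathscr F_{s-\e\ell}]\big|\dif s .
$$
For $s\notin\cE$ and $\ell\leq L^2$, nothing is inserted in $[s-\e\ell,s]$. By \eqref{major} and \eqref{ui}, the laws of $(X,Z)_{s-\e\ell}$ lie in a tight set that does not depend on $\ell$. By the Markov property and \eqref{freeze}, the conditional expectation differs by $o(1)$ in $L^1$ from $F_\ell((X,Z)_{s-\e\ell})$, where
$$
F_\ell(x,z)=\mE F(x,Z_\ell^{x,z})-\bar F(x).
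$$
Assumption \ref{A2}(i) gives $F_\ell\to0$ locally uniformly. Let $\e\to0$ and then $\ell\to\infty$.

In general, multiply $F$ by a continuous cutoff in $z$ equal to one on $\{|z|\leq M\}$, and call the product $F^M$. By \eqref{major}, \eqref{ui} and \eqref{gcond}, both $\limsup_\e\mE\|g-F^M(X,Z)\|_1$ and $\sup|\bar F-\overline{F^M}|$ tend to zero as $M\to\infty$. This reduces the claim to the first case.
\end{proof}

\subsection{The averaged equation}

\begin{theorem}\label{avthm}
Under Assumptions \ref{A1} and \ref{A2}, the martingale problem for $\bar\cL$ started at $x_0$ has a solution $X^0$, with no fixed time of discontinuity. For every admissible family, $X\Rightarrow X^0$ in $\mD$.
\end{theorem}
\begin{proof}
Assumption \ref{A1}(ii) gives $\mE|X_{(\tau+\delta)\wedge T}-X_\tau|^2\leq C\delta$ for stopping times $\tau\leq T$ and $\delta\leq1$. By Aldous' criterion the family is tight, and its limit points have no fixed discontinuities. The process $\phi(X_t)-\int_0^t\cL\phi(X_s,Z_s)\dif s$ is a bounded martingale. By Lemma \ref{wa}, replacing $\cL\phi$ by the bounded continuous function $\bar\cL\phi$ costs $o(1)$ in $L^1$. So every limit point solves the martingale problem, and uniqueness identifies it.
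\end{proof}

\begin{remark}\label{quench}
Lemmas \ref{maj} and \ref{wa} remain true if the slow component is replaced by a fixed path $x\in\mD$. The slow equation was used only for the tightness of $X_s$ and the smallness of the oscillation of $X$ on $[s-\e\ell,s]$. The latter holds at each continuity point $s$ of $x$, which is enough by dominated convergence. The convergence $X\Rightarrow X^0$ is then trivial, with $X^0=x$.
\end{remark}

\section{Nonlinear filtering problems}\label{fil}

Since $T$ is arbitrary, we consider the filters at time $T$. Let $\mathscr F^{Y^\e}_T$ be the completed $\sigma$-algebra generated by \eqref{obs}. Take $X^0$ independent of $B$, and set $Y^0=B+\int\bar h(X^0)$. For $\psi\in C_b(\mR^n)$ define
$$
\pi^\e_T(\psi)=\mE[\psi(X^\e_T)|\mathscr F^{Y^\e}_T],
$$
$$
\rho^0_T(\psi;y)=\mE[\psi(X^0_T)\Lambda(\bar h(X^0),y)],\qquad \pi^0_T(\psi;y)=\frac{\rho^0_T(\psi;y)}{\rho^0_T(1;y)} .
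$$
By the Kallianpur-Striebel formula, $\pi^0_T(\psi;Y^0)=\mE[\psi(X^0_T)|Y^0]$. The \emph{homogenized filter} is $\pi^0_T(\cdot;Y^\e)$. It is well defined because the law of $Y^\e$ is absolutely continuous with respect to $\mW$. We call it \emph{asymptotically optimal} if
$$
\mE|\pi^\e_T(\psi)-\pi^0_T(\psi;Y^\e)|^2\to0\qquad\text{for all }\psi\in C_b(\mR^n).
$$
The next lemma describes the homogenized filter whether or not \eqref{T} holds.

\begin{lemma}\label{hom}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $P_\psi(x,B)=\pi^0_T(\psi;B+\int\bar h(x))$. Then $P_\psi(\cdot,B)$ is a.s.\ continuous on $\mD$, and $\pi^0_T(\psi;Y^\e)-P_\psi(X^\e,B)\to0$ in probability. Moreover,
\begin{equation}\label{mse}
\mE|\psi(X^\e_T)-\pi^0_T(\psi;Y^\e)|^2\to\mE|\psi(X^0_T)-\pi^0_T(\psi;Y^0)|^2,
\end{equation}
and the limit vanishes only if $\psi(X^0_T)$ is a.s.\ constant.
\end{lemma}
\begin{proof}
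Continuity follows from \eqref{cm}, since $\bar h$ is bounded and $x\mapsto\bar h(x)$ is continuous from $\mD$ to $L^1$. Put $g=h(X^\e,Z^\e)$ and $\bar Y=B+\int\bar h(X^\e)$, and let $X'$ be an independent copy of $X^0$. Use \eqref{cm} and integrate out $B$. For each $M$ this gives
$$
\mE\big[|\rho^0_T(\psi;Y^\e)-\rho^0_T(\psi;\bar Y)|;\|g\|_1\leq M\big]\leq C_M\mE|\<\bar h(X'),g-\bar h(X^\e)\>| .
$$
The right side tends to zero by Lemma \ref{wa}. Since $\|g\|_1$ is tight and $\rho^0_T(1;\bar Y)\geq e^{-C}\rho^0_T(1;B)>0$, the convergence in probability follows. Theorem \ref{avthm} then gives \eqref{mse}.

Finally, the law of $(X^0,Y^0)$ is equivalent to a product measure. So $\psi(X^0_T)$ can equal a function of $Y^0$ only if it is constant.
\end{proof}

\section{Convergence of nonlinear filterings}\label{main}

\subsection{Sufficiency of the tail condition}

The following proposition says that sparse pulses of energy below $2L$ do not affect the likelihood.

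\begin{proposition}\label{key}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider an admissible family with
\begin{equation}\label{sec}
\int_{\{|v|\leq1/\e\}\setminus D}|v|^2\nu(\dif v)\leq CL^3 .
\end{equation}
Put $\gamma=\e^{-1/2}L^{-2}$, and let $(\tau_i,\xi_i)_{i\in I}$ be the accepted atoms with $|\xi_i|>\gamma$. Let $g=g^\circ+\sum_{i\in I}g^i$ satisfy \eqref{gcond} with $F=h$. Suppose that the terms are functions of the signal noises, that
$$
|g^\circ|\leq C(R+J^\gamma),\qquad |g^i|\leq C|\xi_i|e_\e(\cdot-\tau_i),
$$
and that $\max_i\|g^i\|_2^2\leq2\beta L$ whp for some $\beta\in(0,1)$.

Let $\Phi_\e,\Phi$ be uniformly bounded Borel functions on $\mD$. Suppose that, for almost every path $x$ of $X^0$, $\Phi_\e(x_\e)\to\Phi(x)$ whenever $x_\e\to x$. Then
$$
\mE[\Phi_\e(X)\Lambda(g,\cdot)]\longrightarrow u_0:=\mE[\Phi(X^0)\Lambda(\bar h(X^0),\cdot)]\qquad\text{in }L^1(\mW).
$$
The same holds in the setting of Remark \ref{quench}.
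\end{proposition}

\begin{proof}
By linearity we may assume that $\Phi_\e$ and $\Phi$ take values in $[0,1]$.

{\bf Step 1.} We truncate the likelihood.

By \eqref{sec} and $\bar\nu(1/\e)=o(\e)$, atoms with $|v|>\gamma$ arrive at rate at most $CL^7$, and whp no atom exceeds $1/\e$. Also $\mE(J_s^{1/\e})^2\leq CL^3$, so $\|R+J\|_2\leq L^2$ whp. Lemma \ref{wa}, applied to $|g|$ and $F=|h|$, shows that $\|g\|_1\leq C$ whp. Moreover,
$$
\mE\sum_i\|g^i\|_1\leq C\int_{|v|>\gamma}|v|\dif\nu\to0 .
$$
Put $k=|g^\circ|+\sum_i|g^i|$. For a suitable constant $C_0$, the following event $\cG$ therefore holds whp:
$$
\|k\|_1\leq C_0,\qquad \|k\|_2\leq C_0L^2,\qquad \#I\leq L^8,
$$
$$
|\xi_i|\leq1/\e,\qquad \|g^i\|_2^2\leq2\beta L,\qquad |\tau_i-\tau_j|>\Delta\qquad\text{for all }i\in I\text{ and }j\neq i.
$$
Fix $\beta'\in(\beta,1)$ and define the random set of paths
$$
\cH=\{y:\ \cI(g^i,y)-\<g^i,g\>\leq(\beta'-\beta)L\ \text{ for all }i\in I\}.
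$$
Under $\Lambda(g,\cdot)\mW$, the variable $\cI(g^i,\cdot)-\<g^i,g\>$ is centred Gaussian with variance $\|g^i\|_2^2$. So on $\cG$ the complement of $\cH$ has mass at most $L^8e^{-(\beta'-\beta)^2L/4}\to0$. Hence
$$
u_\e(y):=\mE[\Phi_\e(X)1_\cG1_\cH(y)\Lambda(g,y)]
$$
differs from $\mE[\Phi_\e(X)\Lambda(g,y)]$ by $o(1)$ in $L^1(\mW)$. We shall prove that $u_\e\to u_0$ in $L^2(\mW)$.

{\bf Step 2.} We bound the product of two truncated likelihoods.

Primes on $X,g,g^\circ,g^j,k,\tau_j,\cG,\cH$ denote an independent copy. Work on $\cG\cap\cG'$, and let
$$
\cC=\{i\in I:|\tau_i-\tau'_j|\leq\Delta\text{ for some }j\},\qquad g^\cC=\sum_{i\in\cC}g^i .
$$
Two pulses that start more than $\Delta$ apart have inner product at most $C\e^{-1}e^{-aL^2}$ in absolute value. A sum of $L^{16}$ such terms is at most $1$. Thus $\|g^\cC\|_2^2\leq2\beta L\#\cC+1$, and
$$
\<g-g^\cC,g'\>\leq\<|g^\circ|,k'\>+\<k,|g^{\circ\prime}|\>+1 .
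$$
For almost every $y\in\cH$,
$$
\log\frac{\Lambda(g,y)}{\Lambda(g-g^\cC,y)}=\cI(g^\cC,y)-\<g^\cC,g\>+\tfrac12\|g^\cC\|_2^2\leq\beta'L\#\cC+1 .
$$
Together with \eqref{cm}, these bounds give
\begin{equation}\label{two}
1_{\cG\cap\cG'}\int_{\cH\cap\cH'}\Lambda(g,\cdot)\Lambda(g',\cdot)\dif\mW\leq\Xi\wedge e^{\<g,g'\>},
\end{equation}
where
$$
\Xi=e^2\,1_{\cG\cap\cG'}\;\e^{-\beta'\#\cC}\;e^{\<|g^\circ|,k'\>}\;e^{\<k,|g^{\circ\prime}|\>}.
$$

{\bf Step 3.} We show that $\Xi$ is uniformly integrable.

Condition on the primed copy, on the event $\cG'$. Then $\#\cC$ is at most the number of atoms with $|v|>\gamma$ in a fixed set of times of measure at most $2\Delta L^8$. This number is Poisson with mean at most $C\e L^{17}$. Choose $p>1$ with $p\beta'<1$. Then
$$
\mE\big[1_{\cG'}\e^{-p\beta'\#\cC}\big]\leq\exp\{C\e^{1-p\beta'}L^{17}\}\leq C .
$$

Next fix $q>0$, still conditionally on the primed copy. Since $\|k'\|_1\leq C_0$, Jensen's inequality gives
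$$
\mE e^{q\<R,k'\>}\leq\sup_s\mE e^{qC_0R_s}\leq C_q .
$$
We have $\<J^\gamma,k'\>=\sum|v|\tilde k(\tau)$, where the sum is over atoms with $|v|\leq\gamma$ and $\tilde k(\tau)=\<e_\e(\cdot-\tau),k'\>$. Here
$$
\|\tilde k\|_\infty\leq C\sqrt\e\,\|k'\|_2\leq C/\gamma,\qquad \|\tilde k\|_1\leq C\e .
$$
So each term of the sum is bounded by a constant, and \eqref{poi} yields
$$
\mE e^{q\<J^\gamma,k'\>}\leq\exp\Big\{C_q\,\e^{-1}\|\tilde k\|_1\int|v|\dif\nu\Big\}\leq C_q .
$$
It follows that $1_{\cG'}e^{\<|g^\circ|,k'\>}$ is bounded in every $L^q$. By symmetry, so is $1_{\cG}e^{\<k,|g^{\circ\prime}|\>}$. By H\"older's inequality, $\Xi$ is bounded in $L^{(1+p)/2}$.

{\bf Step 4.} We identify the limit.

Write
$$
\<g,g'\>-\<\bar h(X),\bar h(X')\>=\<g-\bar h(X),g'\>+\<\bar h(X),g'-\bar h(X')\> .
$$
By independence and Lemma \ref{wa}, the second term tends to zero in $L^1$. So does the first if $g'$ is replaced by $g'1_{\{|g'|\leq M\}}$. By independence again, this replacement costs at most $C\sup_s\mE[|g'_s|;|g'_s|>M]$ in $L^1$. By \eqref{ui}, that cost is uniformly small for large $M$. So the whole difference tends to zero in probability.

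Now $\Xi\wedge e^{\<g,g'\>}\leq M\wedge e^{\<g,g'\>}+\Xi1_{\{\Xi>M\}}$. By \eqref{two}, Step 3 and Theorem \ref{avthm},
$$
\limsup\int u_\e^2\dif\mW\leq\mE\big[\Phi(X^0)\Phi(X^{0\prime})e^{\<\bar h(X^0),\bar h(X^{0\prime})\>}\big]=\int u_0^2\dif\mW .
$$
If $\chi$ is a bounded continuous function of finitely many values of $y$, Lemma \ref{wa} and Theorem \ref{avthm} give
$$
\int u_\e\chi\,\dif\mW=\mE[\Phi_\e(X)\chi(B+\textstyle\int g)]+o(1)\to\displaystyle\int u_0\chi\,\dif\mW .
$$
So $u_\e\to u_0$ weakly in $L^2(\mW)$. The bound on the norms makes the convergence strong.

We used the slow component only through Lemmas \ref{maj} and \ref{wa} and the convergence $X\Rightarrow X^0$. This proves the last assertion too.
\end{proof}

\begin{theorem}\label{suff}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{T} hold. Then the homogenized filter is asymptotically optimal, and the law of $Y^\e$ converges to that of $Y^0$ in total variation.
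\end{theorem}
\begin{proof}
We apply Proposition \ref{key} to the original system, with $g=h(X^\e,Z^\e)$. Condition \eqref{sec} holds because $\int_0^{1/\e}2r\bar\nu(r)\dif r\leq CL^2$. By \eqref{major}, $|g|\leq C\Sigma$, where $\Sigma=R+J^\gamma+\sum_i|\xi_i|e_\e(\cdot-\tau_i)$. Put
$$
g^\circ=g\,(R+J^\gamma)/\Sigma,\qquad g^i=g\,|\xi_i|e_\e(\cdot-\tau_i)/\Sigma .
$$
Then $\|g^i\|_2^2\leq C\e|\xi_i|^2$. By \eqref{T}, $\e^{-1}\bar\nu(\delta r_\e)\to0$ for every $\delta>0$. Taking $\delta$ small, we get $\max_i\|g^i\|_2^2\leq L$ whp. Therefore
$$
\mE[\psi(X^\e_T)\Lambda(g,\cdot)]\to\rho^0_T(\psi;\cdot)\qquad\text{in }L^1(\mW).
$$
For $\psi=1$ this is convergence in total variation. Lemma \ref{bayes} gives convergence of the filters in $L^1$, and hence in $L^2$ by boundedness.
\end{proof}

\subsection{Necessity of the tail condition}

For a converse, the sensor must see the large jumps.

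\begin{assumption}\label{A3}
There are matrices $A,H$ such that $b_2(x,z)+Az$ and $h(x,z)-Hz$ are bounded. The pair is observable, that is,
$$
G:=\int_0^\infty e^{-A^\top s}H^\top He^{-As}\dif s\quad\text{is positive definite.}
$$
\end{assumption}

\begin{assumption}\label{A4}
As $r\to\infty$, $\kappa(x,rv)\to\lambda(x,v)$ uniformly on compact subsets of $\mR^n\times(\mR^m\setminus\{0\})$. The limit is continuous and $\lambda\geq\lambda_0>0$.
\end{assumption}

Assumption \ref{A1}(iii) forces $z\cdot Az\geq a|z|^2$, so $|e^{-As}z|\leq e^{-as}|z|$. The function $\lambda(x,v)$ depends on $v$ only through its direction. Put
$$
|v|_*=(v\cdot Gv)^{1/2},\qquad \bar\nu_*(r)=\nu(|v|_*>r),\qquad \varphi_{\tau,\xi}(s)=He^{-A(s-\tau)/\e}\xi\,1_{\{s\geq\tau\}} .
$$
Apply variation of constants to the fast equation, and bound the stochastic integrals as in Lemma \ref{maj}. After enlarging $R$, we obtain
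\begin{equation}\label{pulse}
\Big|h(X,Z)-\sum_{(\tau,\xi)}\varphi_{\tau,\xi}\Big|\leq CR,\qquad \|\varphi_{\tau,\xi}\|_2^2\leq\e|\xi|_*^2,\qquad\|\varphi_{\tau,\xi}\|_1\leq C\e|\xi| .
\end{equation}
The sum is the same as in \eqref{major}.

We now define a detector. For $s$ in the grid $(\e/L)\mathbb Z\cap[0,T-\Delta]$, let
$$
S(s)=\frac1\e G^{-1}\int_s^{s+\Delta}e^{-A^\top(u-s)/\e}H^\top\dif Y^\e_u .
$$
Given a threshold $\Theta$, list the grid points with $|S(s)|_*>\Theta$. Cut the list into clusters at the gaps longer than $2\Delta$. In each cluster let $\hat\tau$ be the first maximizer of $|S|_*$, and put $\hat\xi=S(\hat\tau)$. Let $\hat\Pi_\Theta$ be the set of these pairs $(\hat\tau,\hat\xi)$. It is $\mathscr F_T^{Y^\e}$-measurable.

\begin{lemma}\label{det}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\Theta\geq(1+L^{-1/4})r_\e$. Suppose there is $\gamma\geq\e^{-1/3}$ with $\bar\nu(\gamma)\leq\e L^6$ and $\gamma=o(\Theta-r_\e)$. Then there are numbers $\delta_\e\to0$ such that whp the following holds. There is an injection $(\hat\tau,\hat\xi)\mapsto(\tau,\xi)$ from $\hat\Pi_\Theta$ to the accepted atoms of \eqref{sys}, with
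$$
|\hat\tau-\tau|\leq\Delta,\qquad|\hat\xi-\xi|_*\leq\delta_\e|\xi|_* .
$$
Its range contains every accepted atom with $|\xi|_*>(1+\delta_\e)\Theta$, and none with $|\xi|_*<(1-\delta_\e)\Theta$.

If the detector is applied to $Y^0$ instead, its output is empty whp.
\end{lemma}

\begin{proof}
Let $(\tau_i,\xi_i)$ be the accepted atoms with $|\xi_i|>\gamma$. Whp there are at most $L^7$ of them, all satisfy $|\xi_i|\leq1/\e$, and the times $\tau_i$ are more than $5\Delta$ from each other and from $0$ and $T$. We split $S$ into three parts.

\emph{The large pulses.} Up to an error $C|\xi|e^{-aL^2}$, the pulse $\varphi_{\tau,\xi}$ contributes $K((s-\tau)/\e)\xi$ to $S(s)$, where
$$
K(u)=e^{-Au}\quad(u\geq0),\qquad K(u)=G^{-1}e^{A^\top u}G\quad(u<0).
$$
For the inner product of $|\cdot|_*$, the matrix $K(-u)$ is the adjoint of $K(u)$. For $u>0$ and $v\neq0$,
$$
|K(u)v|_*^2=|v|_*^2-\int_0^u|He^{-As}v|^2\dif s<|v|_*^2,
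$$
by observability and analyticity. So the operator norm $\|K(u)\|_*$ is nonincreasing in $|u|$, and is less than one for $u\neq0$. Also $\|K(u)\|_*\leq Ce^{-a|u|}$ and $\|K(u)-K(0)\|_*\leq C|u|$. The errors above and the pulses with $|s-\tau_i|>\Delta$ contribute $o(1)$ in total.

\emph{The rest of the drift.} By \eqref{pulse}, it contributes at most $C\zeta_s$, where
$$
\zeta_s=\frac a\e\int_s^{s+\Delta}e_\e(u-s)(R_u+J^\gamma_u)\dif u .
$$
Put $q=\gamma^{-1}\log\gamma$. By convexity, $e^{qx}-1\leq x$ on $[0,\gamma]$. So \eqref{poi} gives $\mE e^{qJ_u^\gamma}\leq C$. The Jensen and Cauchy-Schwarz inequalities give $\mE e^{q\zeta_s/2}\leq C$. Hence
$$
\mP(\zeta_s>12\gamma)\leq C\gamma^{-6}\leq C\e^2 .
$$
The grid has at most $CL/\e$ points, so whp $\zeta_s\leq12\gamma$ at all of them.

\emph{The noise.} It is centred Gaussian with covariance at most $\e^{-1}G^{-1}$, and it is independent of the signal. Its norm $|\cdot|_*$ exceeds $\sqrt{x/\e}$ with probability at most $C(1+x)^{m/2}e^{-x/2}$. Taking $x=2L(1+L^{-1/3})^2$ shows that whp it is at most $(1+L^{-1/3})r_\e$ on the whole grid. Taking $x=2L^{1/3}$ shows that whp it is at most $L^{-1/3}r_\e$ at the $O(L^{10})$ grid points within $\Delta$ of some $\tau_i$.

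Put $\varkappa=L^{-1/3}r_\e+C\gamma$, which is $o(\Theta-r_\e)$. We have shown that whp
\begin{align*}
|S(s)|_*&\leq r_\e+\varkappa<\Theta&&\text{if }|s-\tau_i|>\Delta\text{ for all }i,\\
|S(s)-K((s-\tau_i)/\e)\xi_i|_*&\leq\varkappa&&\text{if }|s-\tau_i|\leq\Delta .
\end{align*}
So each cluster lies within $\Delta$ of one $\tau_i$, and each $i$ gives at most one cluster. The maximum of $|S|_*$ near $\tau_i$ lies between $(1-C/L)|\xi_i|_*-\varkappa$ and $|\xi_i|_*+\varkappa$. This proves the claims on the range.

If $i$ gives a cluster, then $\hat u=(\hat\tau-\tau_i)/\e$ satisfies
$$
\|K(\hat u)\|_*\geq1-C/L-2\varkappa/(\Theta-\varkappa).
$$
So $\hat u\to0$ uniformly, which gives the bound on $\hat\xi-\xi_i$. For $Y^0$ the drift is bounded, and the noise estimate alone proves the last assertion.
\end{proof}

\begin{lemma}\label{count}
Let Assumptions \ref{A1}--\ref{A4} hold. Suppose that along a sequence $\e\to0$ there are levels $l_\e\geq4r_\e$ with
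$$
\e^{-1}\bar\nu_*(l_\e)\to N_0\in(0,\infty),\qquad\limsup\e^{-1}\bar\nu_*(\eta l_\e)<\infty\quad\text{for all }\eta>0 .
$$
Then there are a subsequence and $c\in(\frac12,1)$ such that the following holds for $\Theta=cl_\e$.
\begin{enumerate}[(i)]
\item The measures $\e^{-1}\nu(|v|_*>\Theta,\ v/|v|\in\cdot)$ converge weakly to a finite measure $\varsigma$ on $\mS$ of mass at least $N_0$.
\item Let $0\leq s<T$, and let $\phi:\mS\to[0,1]$ be continuous. Let $\cN_\e$ be the sum of $\phi(\xi/|\xi|)$ over accepted atoms with $\tau>s$ and $|\xi|_*>\Theta$. Let $\hat\cN_\e$ be the corresponding sum over $\hat\Pi_\Theta$. Then $\cN_\e$ is bounded in $L^2$, and $\cN_\e-\hat\cN_\e\to0$ in probability.
\item The compensator of $\cN_\e$ is $\int_s^T\theta(X^\e_u)\dif u+o(1)$ in $L^2$, where
$$
\theta(x)=\int_\mS\lambda(x,v)\phi(v)\varsigma(\dif v).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
By Helly's theorem, the functions $u\mapsto\e^{-1}\bar\nu_*(ul_\e)$ converge on $(0,\infty)$ along a subsequence. Let $c\in(\frac12,1)$ be a continuity point of the limit. A further subsequence gives (i).

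Choose $\eta_\e\geq1/L$ tending to zero so slowly that $\bar\nu(\eta_\e l_\e)\leq\e L$. Lemma \ref{det} applies with $\gamma=\eta_\e l_\e$. By the choice of $c$, whp no atom has $|v|_*/\Theta\in[1-\delta_\e,1+\delta_\e]$. Whp no atom with $|v|>\gamma$ lies within $\Delta$ of $s$. The number of terms in $\cN_\e$ is dominated by a Poisson variable of bounded mean. This proves (ii).

The compensator is
$$
\int_s^T\e^{-1}\int_{|v|_*>\Theta}\kappa(X^\e_u,v)\phi(v/|v|)\nu(\dif v)\dif u .
$$
So (iii) follows from (i), Assumption \ref{A4} and the tightness of $X^\e$.
\end{proof}

\begin{theorem}\label{nec}
Let Assumptions \ref{A1}--\ref{A4} hold.
\begin{enumerate}[(i)]
\item The law of $Y^\e$ converges to that of $Y^0$ in total variation if and only if \eqref{T} holds.
\item Suppose that for no $v\in\mS$ is $\lambda(X^0_T,v)$ a.s.\ constant. Then the homogenized filter is asymptotically optimal if and only if \eqref{T} holds.
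\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{suff}, it remains to treat the case where \eqref{T} fails.

{\bf Step 1.} We choose the scales, as in the classical construction of P\'olya peaks.

Put $F(r)=r^2\bar\nu_*(r)/\log r$. There are $c_1>0$ and $r_j\to\infty$ with $F(r_j)\geq2c_1$. Choose $l_j\in[e,r_j]$ with
$$
l_jF(l_j)\geq\tfrac12\sup_{e\leq r\leq r_j}rF(r).
$$
Then $l_j\to\infty$ and $F(l_j)\geq c_1$. For each $\eta\in(0,1]$ and large $j$, we also have $\bar\nu_*(\eta l_j)\leq2\eta^{-3}\bar\nu_*(l_j)$.

Set $N_0=c_1/64$ and $\e_j=\bar\nu_*(l_j)/N_0$. Then $\e_jl_j^2\geq64\log l_j$. In particular $\log(1/\e_j)\leq2\log l_j$, and so $l_j\geq4r_{\e_j}$. Thus Lemma \ref{count} applies, and we work along its subsequence.

{\bf Step 2.} We prove (i).

Take $s=0$ and $\phi=1$. Then $\liminf\mE\cN_\e\geq\lambda_0N_0T$, and $\mE\cN_\e^2\leq C$. So $\liminf\mP(\hat\Pi_\Theta\neq\emptyset)>0$. For $Y^0$, the same event has probability tending to zero by Lemma \ref{det}. This proves (i).

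{\bf Step 3.} We prove (ii).

Suppose that the homogenized filter is asymptotically optimal. Fix $s$ and $\phi$, and let $\theta$ be as in Lemma \ref{count}. The error $\theta(X^\e_T)-\pi^\e_T(\theta)$ is orthogonal to $\hat\cN_\e\wedge M$ for every $M$. By Lemma \ref{count}(ii), its product with $\cN_\e$ has mean tending to zero. By Lemma \ref{hom}, we may replace $\pi^\e_T(\theta)$ by $P_\theta(X^\e,B)$. Integrating out $B$ gives
\begin{equation}\label{orth}
\mE[\Psi(X^\e)\cN_\e]\to0,\qquad\text{where }\Psi(x)=\theta(x_T)-\mE P_\theta(x,B).
\end{equation}
The function $\Psi$ is bounded and continuous on $\mD$.

Let $X^{u,v}$ be the slow component of the modified system with $D=\emptyset$ and $\omega=\{(u,v)\}$. The Mecke formula gives
$$
\mE[\Psi(X^\e)\cN_\e]=\int_s^T\e^{-1}\int_{|v|_*>\Theta}\mE[\Psi(X^{u,v})\kappa(X^{u,v}_{u-},v)]\,\phi(v/|v|)\nu(\dif v)\dif u .
$$
The region $|v|>1/\e$ contributes $o(1)$. On the rest, every choice $v=v_\e$ gives an admissible family. So by Theorem \ref{avthm} and Assumption \ref{A4}, for each $u$ the expectation equals $\mE[\Psi(X^0)\lambda(X^0_u,v)]+o(1)$, uniformly in $v$. Thus \eqref{orth} implies
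$$
\int_s^T\mE[\Psi(X^0)\theta(X^0_u)]\dif u=0\qquad\text{for all }s<T .
$$
Divide by $T-s$ and let $s\uparrow T$. We obtain
$$
0=\mE[\Psi(X^0)\theta(X^0_T)]=\mE|\theta(X^0_T)-\pi^0_T(\theta;Y^0)|^2 .
$$
By Lemma \ref{hom}, $\theta(X^0_T)$ is a.s.\ constant, for every $\phi$. Divide by $\int\phi\,\dif\varsigma$, and let $\phi$ concentrate at a point $v$ of the support of $\varsigma$. Then $\lambda(X^0_T,v)$ is a.s.\ constant, a contradiction.
\end{proof}

\subsection{The critical tail}

\begin{assumption}\label{A5}
The measure $\nu$ is regularly varying. That is, $\nu(r\,\cdot)/\bar\nu(r)\to\nu_\infty$ against bounded continuous functions vanishing near the origin, where $\nu_\infty$ is a measure on $\mR^m\setminus\{0\}$, homogeneous of degree $-\alpha<0$, with $\nu_\infty(|v|>1)=1$. Moreover, the limit
$$
c_\nu=\lim_{r\to\infty}r^2\bar\nu(r)/\log r\in(0,\infty]
$$
exists.
\end{assumption}

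Suppose first that $c_\nu<\infty$. Then $\alpha=2$. Since $\log r_\e/(\e r_\e^2)\to1/4$,
$$
\mu_\e:=\e^{-1}\nu(r_\e\,\cdot)\longrightarrow\mu:=\tfrac14c_\nu\nu_\infty .
$$
For $c\in(\frac12,1]$, let $\Pi^{0,c}$ be, conditionally on $(X^0,B)$, a Poisson process on $(0,T]\times\{|v|_*>c\}$ with intensity $\lambda(X^0_s,v)\dif s\,\mu(\dif v)$. For a finite configuration $\omega$ define
$$
\Gamma^c(x,\omega)=\prod_{(s,v)\in\omega}\lambda(x_s,v)\,\exp\Big\{-\int_0^T\!\!\int_{|v|_*>c}\lambda(x_s,v)\mu(\dif v)\dif s\Big\},
$$
$$
\varrho^c(\psi;y,\omega)=\mE[\psi(X^0_T)\Lambda(\bar h(X^0),y)\Gamma^c(X^0,\omega)],\qquad
\varpi^c(\psi;y,\omega)=\frac{\varrho^c(\psi;y,\omega)}{\varrho^c(1;y,\omega)} .
$$
By the Bayes formula, $\varpi^c(\psi;Y^0,\Pi^{0,c})=\mE[\psi(X^0_T)|Y^0,\Pi^{0,c}]$. These functions depend on the marks of $\omega$ only through their directions.

\begin{theorem}\label{crit}
Let Assumptions \ref{A1}--\ref{A5} hold with $c_\nu<\infty$, and let $\Theta=(1+L^{-1/4})r_\e$. Then for every $\psi\in C_b(\mR^n)$,
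$$
\mE|\pi^\e_T(\psi)-\varpi^1(\psi;Y^\e,\hat\Pi_\Theta)|^2\to0
\qquad\text{and}\qquad
\pi^\e_T(\psi)\Rightarrow\mE[\psi(X^0_T)|Y^0,\Pi^{0,1}].
$$
\end{theorem}

\begin{proof}
Assume $|\psi|\leq1$. Fix $c\in(\frac12,1)$ and let $D=\{|v|_*>cr_\e\}$. Let $\Pi$ be the set of pairs $(\tau,\xi/r_\e)$, where $(\tau,\xi)$ runs over the accepted atoms of \eqref{sys} with $\xi\in D$. Let $Y^\flat$ be $Y^\e$ minus the integrals of the corresponding pulses $\varphi_{\tau,\xi}$. Put
$$
\tilde\pi=\mE[\psi(X^\e_T)|Y^\flat,\Pi].
$$
Since $Y^\e$ is a function of $(Y^\flat,\Pi)$, we have $\pi^\e_T(\psi)=\mE[\tilde\pi|\mathscr F^{Y^\e}_T]$.

{\bf Step 1.} We compute the law of $(Y^\flat,\Pi)$.

For a configuration $\omega$ in $(0,T]\times\{|v|_*>c\}$, let $(X^\omega,Z^\omega)$ be the modified system with $D$ deleted and the jumps $(s,r_\e v)$, $(s,v)\in\omega$, inserted. Put
$$
g^\omega=h(X^\omega,Z^\omega)-\sum_{(s,v)\in\omega}\varphi_{s,r_\e v},
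$$
$$
\Gamma_\e(x,\omega)=\prod_{(s,v)\in\omega}\kappa(x_{s-},r_\e v)\,\exp\Big\{-\int_0^T\!\!\int_{|v|_*>c}\kappa(x_s,r_\e v)\mu_\e(\dif v)\dif s\Big\}.
$$
Consider the points $(\tau,\xi,w)$ of $N^\e$ with $\xi\in D$. Take a subset of them, with rescaled configuration $\omega$. By induction over these points in time order, this subset is the accepted one exactly when all its points, and none of the others, satisfy $w\leq\kappa(X^\omega_{\tau-},\xi)$. In that case $(X^\e,Z^\e)=(X^\omega,Z^\omega)$.

For fixed $\omega$, the modified system is independent of the points in $D$. Sum over subsets and apply \eqref{poi}, conditionally on the other noises. This shows that $\mE[\psi(X^\e_T);(Y^\flat,\Pi)\in\cdot]$ has density
$$
u_\e(\psi;y,\omega)=\mE[\psi(X^\omega_T)\Gamma_\e(X^\omega,\omega)\Lambda(g^\omega,y)]
$$
with respect to $\mW\otimes\mathbf M_\e$, where $\mathbf M_\e=\mathrm{Exp}(\dif s\otimes1_{\{|v|_*>c\}}\mu_\e)$.

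{\bf Step 2.} We find the limit of $\tilde\pi$.

Let $\omega_\e$ be configurations with a fixed number of points, converging to some $\omega$. Apply Proposition \ref{key} with
$$
g=g^{\omega_\e},\qquad g^i=\varphi_{\tau_i,\xi_i},\qquad\beta=c^2,\qquad\Phi_\e(x)=\psi(x_T)\Gamma_\e(x,\omega_\e).
$$
The bounds on $g$ follow from \eqref{pulse}, and \eqref{sec} holds because $c_\nu<\infty$. By homogeneity, $\mu(|v|_*=c)=0$. So the condition on $\Phi_\e$ holds, with $\Phi(x)=\psi(x_T)\Gamma^c(x,\omega)$, at every path that is continuous at the times of $\omega$.

The map $\omega\mapsto\varrho^c(\psi;\cdot,\omega)\in L^1(\mW)$ is continuous, since $X^0$ is continuous in probability. It follows that
$$
\|u_\e(\psi;\cdot,\omega)-\varrho^c(\psi;\cdot,\omega)\|_{L^1(\mW)}\to0,
$$
uniformly over configurations with boundedly many points and bounded marks. This norm is at most $2$. The finite measures $\mathbf M_\e$ converge weakly to the analogous measure $\mathbf M$ built from $\mu$, so they are tight. Hence
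\begin{equation}\label{l1}
\int|u_\e(\psi)-\varrho^c(\psi)|\,\dif(\mW\otimes\mathbf M_\e)\to0 .
\end{equation}
The same holds for $\psi=1$. By Lemma \ref{bayes},
\begin{equation}\label{genie}
\mE|\tilde\pi-\varpi^c(\psi;Y^\flat,\Pi)|\to0 .
\end{equation}

{\bf Step 3.} We replace $(Y^\flat,\Pi)$ by observable quantities.

Multiplying the weight in $\varrho^c$ by a factor in $[e^{-\eta},e^\eta]$ changes $\varpi^c$ by at most $4\eta$. By \eqref{pulse}, the removed pulses have total $L^1$ norm of mean at most $C\int_D|v|\dif\nu\to0$. So by \eqref{cm}, replacing $Y^\flat$ by $Y^\e$ costs $o(1)$. Replacing $\varpi^c$ by $\varpi^1$ costs at most $4T\mu(c<|v|_*\leq1)\leq C(1-c)$.

Outside an event of probability at most $C(1-c)+o(1)$, no mark of $\Pi$ has $|v|_*\leq2-c$. Lemma \ref{det} applies with $\gamma=\e^{-1/2}L^{-2}$. Off that event, it gives whp a bijection between $\hat\Pi_\Theta$ and $\Pi$ under which times and directions differ by $o(1)$.

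For configurations $\omega=\{(s_i,v_i)\}$ and $\omega'=\{(s_i',v_i')\}$ with $k$ points each, the Cauchy-Schwarz inequality gives
$$
|\varpi^1(\psi;y,\omega)-\varpi^1(\psi;y,\omega')|\leq C\lambda_0^{-k}Q(y)\sum_{i=1}^k\big\|\lambda(X^0_{s_i},v_i)-\lambda(X^0_{s'_i},v'_i)\big\|_{L^2(\mP)},
$$
where
$$
Q(y)=\frac{(\mE[\Lambda(\bar h(X^0),y)^2])^{1/2}}{\mE\Lambda(\bar h(X^0),y)} .
$$
By \eqref{cm}, $Q(Y^\e)\leq Q(B)\exp\{C\|h(X^\e,Z^\e)\|_1\}$, which is tight. The number of points of $\Pi$ is tight. The map $(s,v)\mapsto\lambda(X^0_s,v)\in L^2(\mP)$ is uniformly continuous on $[0,T]\times\mS$. With \eqref{genie}, we conclude that
\begin{equation}\label{close}
\limsup\mE|\tilde\pi-\varpi^1(\psi;Y^\e,\hat\Pi_\Theta)|\leq C(1-c).
\end{equation}
Conditioning on $\mathscr F^{Y^\e}_T$ gives the same bound with $\pi^\e_T(\psi)$ in place of $\tilde\pi$. Letting $c\uparrow1$ proves the first assertion.

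{\bf Step 4.} We prove convergence in law.

Let $f$ be bounded and Lipschitz. The function $(u,p)\mapsto pf(u/p)$ is Lipschitz on $\{|u|\leq p\}$. So $\int\varrho^c(1)f(\varpi^c(\psi))\dif\mW$ is bounded and continuous in $\omega$. The law of $(Y^0,\Pi^{0,c})$ is $\varrho^c(1)\,\mW\otimes\mathbf M$. Hence \eqref{l1} and $\mathbf M_\e\Rightarrow\mathbf M$ give
$$
\varpi^c(\psi;Y^\flat,\Pi)\Rightarrow\varpi^c(\psi;Y^0,\Pi^{0,c}).
$$
By \eqref{genie} and \eqref{close}, the left side is within $C(1-c)+o(1)$ of $\pi^\e_T(\psi)$ in $L^1$. Realize $\Pi^{0,1}$ as the restriction of $\Pi^{0,c}$. The two agree with probability at least $1-C(1-c)$. So the right side is within $C(1-c)$ of $\varpi^1(\psi;Y^0,\Pi^{0,1})$ in $L^1$. Let $c\uparrow1$.
\end{proof}

\subsection{Heavier tails}

\begin{theorem}\label{super}
Let Assumptions \ref{A1}--\ref{A5} hold with $c_\nu=\infty$.
\begin{enumerate}[(i)]
\item For every $v$ in the support of $\nu_\infty$, the function $\psi=\lambda(\cdot,v)$ satisfies
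\begin{equation}\label{exact}
\mE|\pi^\e_T(\psi)-\psi(X^\e_T)|^2\to0 .
\end{equation}
If these functions separate the points of $\mR^n$, then \eqref{exact} holds for all $\psi\in C_b(\mR^n)$.
\item Suppose that $b_1,\sigma_1,f_1$ do not depend on $z$, so that we may take $X^\e=X^0=X$. Suppose also that $\nu_\infty$ has full support, and that $\kappa(x,v)=\lambda(x,v)$ for all $x$ and all $|v|\geq r_0$, for some $r_0$. Then for every $\psi\in C_b(\mR^n)$,
$$
\pi^\e_T(\psi)\to\mE\big[\psi(X_T)\,\big|\,Y^0_s,\ \lambda(X_s,v):\ s\leq T,\ v\in\mS\big]\qquad\text{in }L^2 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Call a family of random variables \emph{recoverable} if it differs from an $\mathscr F^{Y^\e}_T$-measurable family by $o(1)$ in probability. For bounded $\psi$, \eqref{exact} holds exactly when $\psi(X^\e_T)$ is recoverable. Such functions $\psi\in C_b(\mR^n)$ form an algebra containing the constants. By tightness of $X^\e_T$, this algebra is closed in $C_b(\mR^n)$ under locally uniform limits.

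{\bf Step 1.} We prove (i).

Fix $N_0>0$. The function $\bar\nu_*$ is regularly varying, and $\e^{-1}\bar\nu_*(4r_\e)\to\infty$. So there are $l_\e\geq4r_\e$ with $\e^{-1}\bar\nu_*(l_\e)\to N_0$. Lemma \ref{count} applies along any sequence. It gives $\varsigma=N'\varsigma_\infty$ with $N'\geq N_0$, where $\varsigma_\infty$ is the normalized law of $v/|v|$ under $\nu_\infty$ restricted to $\{|v|_*>1\}$.

Put $\theta_1(x)=\int\lambda(x,v)\phi(v)\varsigma_\infty(\dif v)\in[0,1]$. The difference between $\cN_\e$ and its compensator has second moment at most $(T-s)N'+o(1)$. So along the subsequence,
\begin{multline*}
\limsup\mE\Big|1\wedge\frac{\hat\cN_\e}{N'(T-s)}-\theta_1(X^\e_T)\Big|^2\\
\leq\frac2{N_0(T-s)}+2\sup_{s\leq u\leq T}\mE|\theta_1(X^0_u)-\theta_1(X^0_T)|^2 .
\end{multline*}
The initial sequence was arbitrary, so the right side bounds $\limsup_{\e\to0}\mE|\pi^\e_T(\theta_1)-\theta_1(X^\e_T)|^2$. Let $N_0\to\infty$ and then $s\uparrow T$. This gives \eqref{exact} for $\theta_1$.

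Now divide by $\int\phi\,\dif\varsigma_\infty$ and let $\phi$ concentrate at $v/|v|$. This gives \eqref{exact} for $\lambda(\cdot,v)$. The last claim of (i) follows from the Stone-Weierstrass theorem.

{\bf Step 2.} We prove (ii).

Assume $|\psi|\leq1$. Let $D=\{|v|>L^3\}$, and let $\Pi$ be the set of accepted jumps $(\tau,\xi)$ with $\xi\in D$. Let $Y^\flat$ be $Y^\e$ minus the integrals of their pulses. Write $\Upsilon=(\lambda(X_s,v))_{s\leq T,v\in\mS}$.

Given $X$, the set $\Pi$ is a Poisson process with intensity $\e^{-1}\lambda(X_s,v)1_D(v)\dif s\,\nu(\dif v)$. It is conditionally independent of $W$, $N_2^\e$, $B$ and the points of $N^\e$ outside $D$. Since $r\bar\nu(r)\to0$, whp it satisfies the bounds in \eqref{adm}.

Condition on $X=x$ and $\Pi=\omega$, and apply Proposition \ref{key} in the setting of Remark \ref{quench}, with $\Phi_\e=1$ and $g$ the drift of $Y^\flat$. Here $I$ is empty, and \eqref{sec} holds because $\int_{|v|\leq L^3}|v|^2\dif\nu\leq CL^3$. So the conditional law of $Y^\flat$ converges in total variation to the law of $B+\int\bar h(x)$. This holds for every admissible choice of $\omega_\e$, and hence uniformly in $\omega$ subject to \eqref{adm}. Integrating, we obtain
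\begin{equation}\label{tv}
\|\mathrm{Law}(X,\Pi,Y^\flat)-\mathrm{Law}(X,\Pi,Y^0)\|_{TV}\to0 .
\end{equation}

Given $\Upsilon$, the process $\Pi$ is independent of $(X,B)$. Therefore
$$
\mE[\psi(X_T)|\Upsilon,\Pi,Y^0]=\mE[\psi(X_T)|\Upsilon,Y^0]=:\Psi(\Upsilon,Y^0),
$$
with $|\Psi|\leq1$. By \eqref{tv} and Lemma \ref{bayes}, $\tilde\pi:=\mE[\psi(X_T)|\Upsilon,\Pi,Y^\flat]$ differs from $\Psi(\Upsilon,Y^\flat)$ by $o(1)$ in $L^1$.

Given $\eta>0$, choose a bounded Lipschitz function $\Psi'$ of finitely many coordinates with $\mE|\Psi-\Psi'|(\Upsilon,Y^0)<\eta$. By \eqref{tv}, the same inequality holds with $Y^\flat$ for small $\e$. By Lemma \ref{wa} and \eqref{pulse}, both $Y^\e_s$ and $Y^\flat_s$ converge to $Y^0_s$ in probability for each $s$. Since $\eta$ is arbitrary, $\tilde\pi\to\Psi(\Upsilon,Y^0)$ in $L^1$.

Each $Y^0_s$ is recoverable. So is each $\lambda(X_s,v)$, by part (i) with horizon $s$. Hence $\Psi'(\Upsilon,Y^0)$ is recoverable, and then so is $\Psi(\Upsilon,Y^0)$. Consequently $\pi^\e_T(\psi)=\mE[\tilde\pi|\mathscr F^{Y^\e}_T]$ converges to $\Psi(\Upsilon,Y^0)$ in $L^1$, and in $L^2$ by boundedness.
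\end{proof}

\section{An example}\label{exa}

We adapt the example of \cite{q1} by giving the fast variable a L\'evy noise and letting it enter the sensor. Take $\alpha>1$ and $\beta\in\mR$. Let $U$ be a symmetric pure jump L\'evy process whose L\'evy measure has density
$$
j(u)=|u|^{-1-\alpha}\log^\beta(e+|u|)
$$
on $\{|u|>1\}$. Let $q:\mR\to[\frac12,1]$ be Lipschitz and strictly increasing. Consider
$$
\left\{\begin{aligned}
\dif X^\e_t&=\sin(Z^\e_t)\dif t+\dif V_t,\\
\dif Z^\e_t&=-\e^{-1}Z^\e_t\dif t+q(X^\e_{t-})\dif U_{t/\e},\\
\dif Y^\e_t&=(\arctan X^\e_t+Z^\e_t)\dif t+\dif B_t .
\end{aligned}\right.
$$
In law, this is a system of the form \eqref{sys}. The jumps of $U$ with $|u|\leq1$ give $f_2(x,z,u)=q(x)u$. The others give
$$
\nu(\dif v)=2^{|\beta|}j(v)1_{\{|v|>1/2\}}\dif v,\qquad
\kappa(x,v)=\frac{j(v/q(x))}{2^{|\beta|}q(x)j(v)}1_{\{|v|>q(x)\}} .
$$
So $\lambda(x,v)=2^{-|\beta|}q(x)^\alpha$ and $\bar\nu(r)\sim2^{1+|\beta|}\alpha^{-1}r^{-\alpha}\log^\beta r$. Also $A=H=1$ and $G=\frac12$.

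The frozen process is $e^{-s}z+q(x)\int_0^se^{-(s-u)}\dif U_u$, and its invariant law is symmetric. Thus Assumptions \ref{A1}--\ref{A4} hold, and the averaged model is
$$
X^0=x_0+V,\qquad \dif Y^0_t=\arctan(X^0_t)\dif t+\dif B_t .
$$
It does not depend on $\alpha$, $\beta$ or $q$. By \eqref{mse}, neither does the limiting error of the homogenized filter, which is positive for every nonconstant $\psi\in C_b(\mR)$. The optimal filter behaves in three different ways.
\begin{enumerate}[(i)]
\item If $\alpha>2$, or $\alpha=2$ and $\beta<1$, the homogenized filter is asymptotically optimal by Theorem \ref{suff}.
\item If $\alpha=2$ and $\beta=1$, then $c_\nu=2$ and $\mu(|v|_*>1)=\frac14$. By Theorem \ref{crit}, $\pi^\e_T$ converges in law to the filter of $X^0$ given $Y^0$ and a counting process with intensity $q(X^0_t)^2/8$.
\item If $1<\alpha<2$, or $\alpha=2$ and $\beta>1$, then $\pi^\e_T(\psi)-\psi(X^\e_T)\to0$ in $L^2$ for every $\psi\in C_b(\mR)$, by Theorem \ref{super}. This includes symmetric $\alpha$-stable noise for every $\alpha\in(1,2)$.
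\end{enumerate}

\section{Conclusions}\label{con}

For the systems studied here, averaging the signal needs only a first moment of the fast jumps, while averaging the filter needs more. Condition \eqref{T} is sufficient. It is also necessary in the asymptotically linear, observable case, when the rate of large jumps depends nondegenerately on the slow state. For regularly varying tails, the information missed by the homogenized filter is a point process at the threshold. Beyond the threshold it includes the limiting jump rate itself.

Several questions remain open. We have not obtained rates of convergence. When $c_\nu=\infty$ and $\lambda$ does not determine the state, we have identified the whole limit only under the extra hypotheses of Theorem \ref{super}(ii). Our observation noise is Brownian, so the jump observations of \cite{q1} appear only in the limit. Finally, if $A$ or $H$ depends on the slow state, the shape of each visible pulse also carries information, and we expect a different critical limit.

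\end{document}
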